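\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A sharp threshold for enforcing stable positive definiteness\\
of sparse (inverse) covariance matrices by linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A condition number constraint makes a sparse (inverse) covariance estimator stably positive definite, at the price of a $p\times p$ spectral constraint. We ask whether linear, second-order cone or small semidefinite constraints, chosen before the data are seen, can give such a guarantee without excluding any sparse, well-conditioned model. Fix $d\ge3$ and $\kappa>1$, and consider the matrices with at most $d$ off-diagonal nonzeros per row and spectrum in $[1,\kappa]$. For the guarantee of positive definiteness, the answer changes at
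\[
\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.
\]
If $\kappa<\kappa_d$, polynomially many linear inequalities suffice, and $O(p)$ suffice once a graph has been selected. If $\kappa>\kappa_d$, every formulation needs $\exp(p^{c})$ constraints or a semidefinite block of order $p^{c}$, for some $c>0$, even with auxiliary variables. We also find the threshold when the guarantee is a finite bound $\kappa'>\kappa$ on the condition number. Above $\kappa_d$, the least worst-case bias of a set of positive definite matrices described by $p^w$ linear inequalities is $w^{-\alpha+o(1)}$, with an explicit $\alpha$, as $w\to\infty$ below a small power of $p$. In this range, the result determines how large such a set must be for an estimator confined to it to attain the rate $(\log p/n)^{1/2}$.
\end{abstract}

\section{Introduction}

Many sparse estimators of a covariance matrix or its inverse can be indefinite or nearly singular. Building on Won et al.\ (2013), Oh, Rajaratnam and Won (2015) proposed to minimize a penalized loss over
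\[
\cC_\kappa=\{\Omega\succ0:\ \lambda_{\max}(\Omega)\le\kappa\lambda_{\min}(\Omega)\},
\]
with the aim of an estimator that is at once sparse, scalable and stably positive definite. Their pseudo-likelihood losses involve no eigenvalues, but the constraint brings a spectral decomposition into every iteration. This raises the question of whether so strong a constraint is needed. The set $\cC_\kappa$ contains all well-conditioned matrices, whereas only the sparse ones have to remain feasible. Is there a simple set that keeps those and still guarantees stability?

Let $\mathbb S^p$ and $\mathbb S^p_+$ denote the symmetric and the positive semidefinite matrices of order $p\ge2$. The \emph{degree} of a symmetric matrix is the largest number of nonzero off-diagonal entries in a row. Throughout, $d\ge3$ and $1<\kappa<\kappa'\le\infty$ are fixed. The model class is
\[
\cF_p=\{\Omega\in\mathbb S^p:\ I\preceq\Omega\preceq\kappa I,\ \Omega\text{ has degree at most }d\},
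\]
and we look for a set $K$ with
\begin{equation}\label{eq:sandwich}
\cF_p\subset K\subset\cC_{\kappa'}.
\end{equation}
For $\kappa'=\infty$ only positive definiteness is required. A \emph{formulation} of $K$ with $N$ blocks of order $k$ expresses $K$ as an affine image of an affine section of $(\mathbb S^k_+)^N$. We define its \emph{cost} as
\[
k\max\{1,\log N/\log p\}.
\]
The usual substitutes for a spectral constraint are of this form:
\begin{enumerate}
\item Linear constraints ($k=1$), such as diagonal dominance. A linear formulation of cost $w$ has at most $p^w$ inequalities.
\item Second-order cone constraints ($k=2$), such as scaled diagonal dominance (Ahmadi and Majumdar, 2019). In graphical models its strict form is called walk-summability (Malioutov et al., 2006).
\item Factor width at most $k$ (Boman et al., 2005): the matrix is a sum of terms $vv^T$ in which $v$ has at most $k$ nonzero entries.
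\end{enumerate}

The answer depends on the sign of one number. Put $q=d-1$ and $\chi(u)=(u+u^{-1})/2$, and define $\tau>1$, $\gamma>1$ and $\theta<1$ by
\begin{equation}\label{eq:theta}
\tau=\frac{\kappa+1}{\kappa-1}\cdot\frac{1-1/\kappa'}{1+1/\kappa'}=\chi(\gamma),
\qquad
\theta=1-\frac{2\log\gamma}{\log q}.
\end{equation}
Thus $\theta<0$ if and only if $\tau>d/(2\sqrt{d-1})$, the ratio familiar from Ramanujan graphs. For $\kappa'=\infty$ we have $\gamma=(\sqrt\kappa+1)/(\sqrt\kappa-1)$, and $\theta<0$ reads
\[
\kappa<\kappa_d=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.
\]
We prove that \eqref{eq:sandwich} can be achieved at bounded cost if $\theta<0$, and requires cost at least $p^{\theta/400}$, for large $p$, if $\theta>0$. In the second case we bound the bias of cheaper sets from both sides. The exponents match when $\kappa'=\infty$.

Fawzi (2021) and Song and Parrilo (2021) proved that the whole semidefinite cone is hard to approximate by linear or small-block formulations. Their sets must contain dense matrices, so their bounds do not apply to \eqref{eq:sandwich}. The closest results on sparse matrices concern the maximum cut problem. Charikar et al.\ (2009) showed that the Sherali--Adams linear programs need polynomially many rounds on sparse random graphs. O'Donnell and Schramm (2018) showed that subexponential linear programs can nevertheless exploit a spectral gap. Kothari et al.\ (2017) transferred Sherali--Adams lower bounds to all linear formulations by hiding a small instance among many unused variables. That device is unavailable here, since a matrix padded with zeros is singular and padding with the identity swamps the quadratic form. Brown-Cohen and Raghavendra (2019) dispense with unused variables for predicates that support a pairwise uniform distribution, which excludes the quadratic case. To our knowledge, neither the threshold nor the bias exponent was known, even for factor width.

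Section \ref{sec:below} constructs the linear constraints and the resulting estimator below the threshold. Section \ref{sec:above} treats size and bias above it, and Section \ref{sec:conclusion} lists what is left open. The longer proofs are collected in Appendix 1. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral norm, the Frobenius norm and the largest absolute column sum. Positive constants $c,C$ may depend on the fixed parameters, but never on the dimension, the sample size or the cost.

\section{Linear constraints below the threshold}\label{sec:below}

Write
\[
\Omega(A)=\frac{\kappa+1}{2}I-\frac{\kappa-1}{2}A,
\]
and call $A$ \emph{admissible} if it is symmetric, has degree at most $d$, and $\|A\|\le1$. Then $\cF_p$ consists of the $\Omega(A)$ with $A$ admissible. For an integer $r\ge2$ and $0<\sigma<\tau$, let
\[
\cQ_r=\operatorname{cone}\Big\{vv^T:\ v\in\mathbb Z^p,\ \sum_i|v_i|\le r\Big\},
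\qquad
K(r,\sigma)=\{\Omega(A):\ \sigma I-A\in\cQ_r,\ \sigma I+A\in\cQ_r\}.
\]
The condition on $\sigma I+A$ is dropped when $\kappa'=\infty$. Since $\cQ_r\subset\mathbb S_+^p$, the definition of $\tau$ gives $K(r,\sigma)\subset\cC_{\kappa'}$. The cone $\cQ_r$ has at most $(2p+1)^r$ generators, so $K(r,\sigma)$ has a linear formulation of cost at most $4r$.

\begin{theorem}\label{thm:below}
Suppose $\theta<0$. There are $r$ and $\sigma<\tau$, not depending on $p$, such that $K(r,\sigma)$ satisfies \eqref{eq:sandwich}. Moreover, for each graph $G$ of maximum degree at most $d$, the members of $\cF_p$ supported on the diagonal and the edges of $G$ lie in a polyhedron $K_G\subset\cC_{\kappa'}$ that has a linear formulation with $O(p)$ variables and nonzero coefficients.
\end{theorem}

Two lemmas give this theorem and all later upper bounds. The first is an instance of Maurey's sampling argument (Pisier, 1981).

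\begin{lemma}\label{lem:sample}
For every $H\in\mathbb S^p$, we have $H^2+(r-1)^{-1}\|H\|_1^2I\in\cQ_r$.
\end{lemma}
\begin{proof}
Let $h$ be a nonzero column of $H$ and $a=\sum_i|h_i|$. Let $v$ be the sum of $r$ independent vectors, each equal to $\operatorname{sign}(h_i)e_i$ with probability $|h_i|/a$. Then
\[
\frac{a^2}{r(r-1)}\E vv^T=hh^T+\frac{a}{r-1}\diag(|h_1|,\dots,|h_p|)\in\cQ_r.
\]
Sum over the columns. The diagonal terms add up to at most $\|H\|_1^2/(r-1)$ in each position, and $\cQ_r$ contains all nonnegative diagonal matrices.
\end{proof}

The second combines a Fej\'er--Riesz type factorization with the Chebyshev decay argument of Demko et al.\ (1984). For $R>1$, let $\cE_R\subset\mathbb C$ be the open region bounded by the ellipse with foci $\pm1$ and vertices $\pm\chi(R)$.

\begin{lemma}\label{lem:ellipse}
Fix $R>\sqrt q$. Let $g$ be a real polynomial that is positive on $\cE_R\cap\mathbb R$ and satisfies $|g|\le M$ on $\cE_R$. Then $g(A)+(CM/r)I\in\cQ_r$ for every admissible $A$, where $C$ depends only on $d$ and $R$.
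\end{lemma}
\begin{proof}
Let $T_j$ be the $j$th Chebyshev polynomial. A column of $T_j(A)$ has Euclidean norm at most one. It is supported on a ball of radius $j$ in the graph of $A$, which has at most $3q^j$ vertices. Hence $\|T_j(A)\|_1\le\sqrt3\,q^{j/2}$. If $h$ is analytic and bounded on $\cE_R$, its $j$th Chebyshev coefficient is at most $2R^{-j}\sup|h|$ in modulus. Therefore
\begin{equation}\label{eq:cheb}
\|h(A)\|_1\le2\sqrt3\,\sup_{\cE_R}|h|\sum_{j\ge0}(\sqrt q/R)^j\le C\sup_{\cE_R}|h|.
\end{equation}

Write $h^*(z)=\overline{h(\bar z)}$. Compose a conformal map of $\cE_R$ onto the disc with a finite Blaschke product. This gives an analytic $\Phi$ on $\cE_R$ whose modulus tends to one at the boundary, and whose zeros are those of $g$ in the upper half of $\cE_R$. The function $g_0=g/(\Phi\Phi^*)$ has no zeros, is positive on the real axis, and is bounded by $M$ by the maximum principle. With $h=\Phi\sqrt{g_0}$ we get
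\[
g=hh^*=h_1^2+h_2^2,\qquad h_1=\frac{h+h^*}{2},\quad h_2=\frac{h-h^*}{2i}.
\]
Both $h_1$ and $h_2$ are real on the real axis and bounded by $\sqrt M$. Apply \eqref{eq:cheb} and Lemma \ref{lem:sample} to each.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Choose $\sqrt q<R<\gamma$ and $\chi(R)<\sigma<\tau$. Lemma \ref{lem:ellipse} with $g(x)=\chi(R)\pm x$ gives $\sigma I\pm A\in\cQ_r$ for a fixed $r$ and all admissible $A$.

Now let $A$ be supported on $G$, and put $2\delta=\sigma-\chi(R)$. By \eqref{eq:cheb}, the Chebyshev series of $(\chi(R)I\pm A)^{1/2}$ converges in $\|\cdot\|_1$, uniformly in $A$ and $p$. So a partial sum $H$ of fixed degree $j\ge1$ satisfies $\|H\|_1\le C$ and $\|\chi(R)I\pm A-H^2\|_1\le\delta$. Thus $\sigma I\pm A$ is the sum of $H^2+\delta I$ and a diagonally dominant matrix. Lemma \ref{lem:sample} decomposes the former. The latter is a nonnegative combination of matrices $e_ie_i^T$ and $(e_i\pm e_l)(e_i\pm e_l)^T$ indexed by its nonzero entries. Every vector $v$ used is supported on a ball of radius $2j$ in $G$. There are $O(p)$ such generators, each with at most $r^2$ nonzero entries. Keeping only these defines $K_G$.
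\end{proof}

\begin{example}
The threshold is far beyond the reach of diagonal dominance. The three-dimensional cube has a signed adjacency matrix $S$ with $S^2=3I$. The matrix $\lambda I-S$ is scaled diagonally dominant only if $\lambda\ge3$, that is, only if its condition number is at most $2+\sqrt3\approx3.73$. Theorem \ref{thm:below} covers every $\kappa<\kappa_3\approx33.97$.
\end{example}

Consider now $n$ independent observations from $N(0,\Omega^{-1})$ with $\Omega\in\cF_p$, where $p\to\infty$ and $\delta_n=(\log p/n)^{1/2}\to0$. For Gaussian models with bounded spectrum and bounded $\|\Omega\|_1$, the CLIME estimator is computed by linear programming and has entrywise error at most $C\delta_n$ with probability tending to one (Cai et al., 2011). This applies uniformly on $\cF_p$, where $\|\Omega\|_1\le\kappa\sqrt{d+1}$. Let $\check\Omega$ be CLIME with its off-diagonal entries thresholded at that level. On the same event, $\check\Omega$ has no false edges and $\|\check\Omega-\Omega\|\le C\delta_n$.

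\begin{corollary}\label{cor:below}
If $\theta<0$, one further linear program of size $O(p)$ gives an estimator $\hat\Omega$ that always lies in $\cC_{\kappa'}$ and always has degree at most $d$. With probability tending to one, uniformly on $\cF_p$, it has no false edges and $\|\hat\Omega-\Omega\|\le C\delta_n$.
\end{corollary}
\begin{proof}
Let $G$ be the graph of $\check\Omega$, replaced by the empty graph if its degree exceeds $d$. Among the members of $K_G$ supported on $G$, minimize the largest deviation from $\check\Omega$ on the diagonal and the edges. The point $\Omega(0)$ is always feasible. On the event above, $\check\Omega=\Omega(\check A)$ with $\|\check A\|\le1+C\delta_n$, so $\Omega(\check A/(1+C\delta_n))$ is feasible and the optimal value is $O(\delta_n)$. Since the degree is bounded, so is the ratio of the spectral to the entrywise error.
\end{proof}

\section{Size and bias above the threshold}\label{sec:above}

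For $\theta>0$ no small formulation satisfies \eqref{eq:sandwich}, and the failure can be quantified. Put
\[
\alpha=\frac{1-\theta}{\theta}=\frac{\log\gamma}{\log(\sqrt q/\gamma)}.
\]

\begin{theorem}\label{thm:lower}
Suppose $\theta>0$ and let $\varepsilon>0$. There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$ and $1\le w\le p^{\theta/400}$. If $K$ lies in the closure of $\cC_{\kappa'}$ and has a formulation of cost at most $w$, then some $\Omega\in\cF_p$ satisfies
\[
\inf_{\Omega'\in K}p^{-1/2}\|\Omega'-\Omega\|_F\ge c\,w^{-\alpha-\varepsilon}.
\]
In particular, every formulation of a set satisfying \eqref{eq:sandwich} has cost greater than $p^{\theta/400}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\theta>0$ and $\kappa'=\infty$, then for all $p$ and $w\ge1$ there is a set $K\subset\cC_{\kappa'}$, with a linear formulation of cost at most $w$, such that
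\[
\sup_{\Omega\in\cF_p}\inf_{\Omega'\in K}\|\Omega'-\Omega\|\le Cw^{-\alpha+\varepsilon}.
\]
\item[(b)] If $\theta>0$ and $\kappa'<\infty$, the same holds with the bound $Cw^{-\alpha'}$, for some $\alpha'>0$.
\item[(c)] If $\theta\ge0$, then \eqref{eq:sandwich} is achieved by a linear formulation of cost at most $Cp^{\theta/(2-\theta)+\varepsilon}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix 1. Since $p^{-1/2}\|\cdot\|_F\le\|\cdot\|$, they identify $\alpha$ as the bias exponent for $\kappa'=\infty$ in both norms. They also give an unconditional tradeoff between accuracy and complexity, in the spirit of Chandrasekaran and Jordan (2013).

\begin{corollary}\label{cor:above}
Suppose $\theta>0$, let $\varepsilon>0$, and consider the sampling model of Section \ref{sec:below}. Let $\hat\Omega$ take values in a nonrandom set $K\subset\cC_{\kappa'}$ with a formulation of cost $w$. If $\|\hat\Omega-\Omega\|\le C\delta_n$ with positive probability under every $\Omega\in\cF_p$, then for large $p$
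\[
w\ge\min\{p^{\theta/400},\ c\,(n/\log p)^{1/(2\alpha)-\varepsilon}\}.
\]
For $\kappa'=\infty$, an estimator of this kind with $w\le C(n/\log p)^{1/(2\alpha)+\varepsilon}$ has error $O(\delta_n)$ with probability tending to one, uniformly on $\cF_p$.
\end{corollary}
\begin{proof}
The set $K$ comes within $C\delta_n$ of every member of $\cF_p$, so Theorem \ref{thm:lower} gives the first claim. For the second, take a point nearest to $\check\Omega$ in the set of Theorem \ref{thm:upper}(a).
\end{proof}

Theorem \ref{thm:lower} rests on three lemmas, whose proofs are also deferred to the appendix. The first provides an admissible matrix that, on small sets of coordinates, appears to have an eigenvalue larger than one.

\begin{lemma}\label{lem:graph}
Fix $1<\gamma_1<\sqrt q$ and $\delta>0$, and put $\rho=\gamma_1/\sqrt q$. For every large integer $L$ there are $b\le Cq^{8L}$, an admissible $A\in\mathbb S^b$ with zero diagonal, and $Y\in\mathbb S^b$ with unit diagonal, such that
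\[
\Tr(AY)\ge(\chi(\gamma_1)-\delta)\,b,\qquad \|Y\|_F^2\le C\gamma_1^{2L}b,
\]
and all principal submatrices of $Y$ of order at most $W=\lfloor c\rho^{-L}\rfloor$ are positive semidefinite. The constants do not depend on $L$.
\end{lemma}

\begin{remark}
Take $\kappa'=\infty$. If $\kappa>\kappa_d$, we can arrange $\Tr(\Omega(A)Y)<0$, so $\Omega(A)$ has factor width greater than $W$. Together with Theorem \ref{thm:below}, this shows that the matrices of degree at most $d$ in $\cC_\kappa$ have factor width bounded independently of $p$ if $\kappa<\kappa_d$, and do not if $\kappa>\kappa_d$.
\end{remark}

The second lemma carries this local obstruction over to arbitrary linear formulations. It avoids unused variables by filling the space with copies of the small instance. Let $\Gamma$ be a finite group, and partition $[m]=\{1,\dots,m\}$ into \emph{tiles} of size $b$. A \emph{local system of order $W$} is a family of probability densities $\nu_T$ on $\Gamma^T$, for $T\subset[m]$ with $|T|\le W$, taken with respect to the uniform law. We require that they be consistent under marginalization, and that $\nu_T=\nu_{T\setminus\{i\}}$ whenever $i$ is the only element of $T$ in its tile. Put
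\[
D_T=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\nu_{T'},\qquad D=\sum_{|T|\le W}D_T.
\]
Each $D_T$ has mean zero in each of its variables. Hence $\E[D(z)\mid z_T]=\nu_T(z_T)$ for $|T|\le W$ and uniform $z\in\Gamma^m$. The function $D$ may be negative, but it is almost nonnegative on product sets.

\begin{lemma}\label{lem:rect}
Let $m\ge m_0(\Gamma)$ and $1\le b,W\le m^{1/20}$. Let a permutation $\pi$ of $[m]$ and $s,x\in\Gamma^m$ be independent and uniform, and define $z$ by $z_{\pi(i)}=s_ix_i$. For every local system of order $W$ and all sets $\cA,\cB$,
\[
\E[1_{\cA}(\pi,s)1_{\cB}(x)D(z)]\ge-m^{-W/60}.
\]
\end{lemma}

The third lemma reduces semidefinite blocks to linear constraints. The idea of discretizing each block is sketched by Song and Parrilo (2021).

\begin{lemma}\label{lem:net}
Let $p\ge6$, let $K$ have a formulation of cost at most $w\le p$, and let $\{\Omega_j\}$ be a finite subset of $K$. There are a point $\Omega_0$ in its convex hull and a polyhedron $K'\subset K$, with a linear formulation of cost at most $5w$, such that $(1-1/p)\Omega_j+\Omega_0/p\in K'$ for all $j$.
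\end{lemma}

\paragraph{Illustration}
Let $\kappa=9$ and $\kappa'=\infty$, so that $\gamma=2$. For degree $4$, polynomially many linear inequalities guarantee positive definiteness and exclude no model. Degree $5$ is exactly critical, and from degree $6$ on no such system exists. For degree $10$ we have $\alpha=\log2/\log(3/2)\approx1.71$. The rate $\delta_n$ then calls for $p^w$ inequalities with $w$ about $(n/\log p)^{0.29}$, as long as this is below $p^{\theta/400}$.

\section{Conclusion}\label{sec:conclusion}

The sign of $\theta$ decides whether a spectral constraint on a sparse, well-conditioned model can be replaced by a small system of simpler constraints. For $\theta<0$, a sparse and stably positive definite estimator with error $O(\delta_n)$ is available by linear programming alone, although we have not optimized the constants. For $\theta>0$, any fixed set with polynomially many blocks of bounded order leaves a worst-case bias that no amount of data removes.

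The lower bounds concern sets fixed in advance. They are not bounds on running time, and they do not cover general formulations tailored to a previously selected graph. Whether the threshold persists for those is open. So are the existence of polynomial formulations at $\theta=0$, the exact power of $p$ between Theorem \ref{thm:lower} and Theorem \ref{thm:upper}(c), and the exact bias exponent for finite $\kappa'$.

\appendix
\section*{Appendix 1}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $1<\gamma_0<\gamma\le\sqrt q<R$. Put $\tau_0=\chi(\gamma_0)$ and $t=\chi(R)$, and fix $\tau_0<\sigma<\tau$. Let $A$ be admissible. In (a) and (b), bounded values of $w$ are handled by $K=\{I\}$.

(a) For even $L$ let
\[
e(x)=2t\gamma_0^{-L}(1+T_L(x)),\qquad g(x)=\tau_0-x+e(x).
\]
We have $e\ge0$ on $\mathbb R$. For $x\ge\tau_0$ we have $T_L(x)\ge\gamma_0^L/2$, so $e(x)\ge t$. Hence $g>0$ on $(-t,t)$. On $\cE_R$ we have $|T_L|\le R^L$, so $|g|\le C(R/\gamma_0)^L$. By Lemma \ref{lem:ellipse},
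\begin{equation}\label{eq:approx}
\sigma I-A+e(A)\in\cQ_r\qquad\text{if } r\ge C(R/\gamma_0)^L.
\end{equation}
Thus $\Omega(A-e(A))\in K(r,\sigma)$, and $\|e(A)\|\le4t\gamma_0^{-L}$. Take $r=\lfloor w/4\rfloor$ and the largest even $L$ allowed by \eqref{eq:approx}. The error is at most $Cw^{-\log\gamma_0/\log(R/\gamma_0)}$. Now choose $\gamma_0$ close to $\gamma$ and $R$ close to $\sqrt q$.

(b) Fix $t^{-2}<a<\tau_0^2t^{-2}$ and let
\[
F(x)=\sum_{j\le aL}\binom Lj(x/t)^{2j}\{1-(x/t)^2\}^{L-j}.
\]
On $(-t,t)$ this is a binomial probability. By Hoeffding's inequality, $1-F\le\exp(-cL)$ for $|x|\le1$, and $F\le\exp(-cL)$ for $\tau_0\le|x|<t$. For large $L$, both polynomials $\tau_0\pm xF(x)$ are therefore positive on $(-t,t)$. They are bounded by $C3^L$ on $\cE_R$. Lemma \ref{lem:ellipse} gives $\Omega(AF(A))\in K(r,\sigma)$ for $r\ge C3^L$, while $\|AF(A)-A\|\le\exp(-cL)$.

(c) Fix $\delta>0$ with $\sigma+2\delta<\tau$. For large $L$, the matrix $H=(\delta I-e(A))^{1/2}$ satisfies $\|H-\sqrt\delta I\|\le C\gamma_0^{-L}$. Hence $\|H\|_1\le C(1+\sqrt p\,\gamma_0^{-L})$. By Lemma \ref{lem:sample}, $2\delta I-e(A)\in\cQ_r$ if $r\ge C(1+p\gamma_0^{-2L})$. Adding \eqref{eq:approx} gives $(\sigma+2\delta)I-A\in\cQ_r$, and the same holds for $-A$. Choose $L$ with $(R\gamma_0)^L$ of order $p$. Then $r=Cp^{\log(R/\gamma_0)/\log(R\gamma_0)}$ meets both requirements. The exponent tends to $\theta/(2-\theta)$ as $\gamma_0\to\gamma$ and $R\to\sqrt q$.
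\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
For every $g\ge3$ there is a $d$-regular graph of girth at least $g$ with $O(q^g)$ vertices (Erd\H{o}s and Sachs, 1963). Passing to the bipartite double cover gives a bipartite $d$-regular graph $G$ of girth greater than $8L$ on $b\le Cq^{8L}$ vertices. Every bipartite $d$-regular graph has a signed adjacency matrix $S$ with $\|S\|\le2\sqrt q$ (Marcus et al., 2015). Put $A=S/(2\sqrt q)$.

For a subgraph $H$, let $S_H$ be its signed adjacency matrix and $\Delta_H$ its degree matrix. Let the $(x,y)$ entry of $V_j^H$ be the sum of the signs of the nonbacktracking walks of length $j$ from $x$ to $y$ in $H$. We have $V_0^H=I$, $V_1^H=S_H$, $V_2^H=S_H^2-\Delta_H$, and $V_{j+1}^H=S_HV_j^H-(\Delta_H-I)V_{j-1}^H$ for $j\ge2$. This gives the power series identity
\begin{equation}\label{eq:bass}
\Theta(u)\sum_{j\ge0}u^jV_j^H=(1-u^2)I,\qquad\Theta(u)=I-uS_H+u^2(\Delta_H-I).
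\end{equation}

The numbers $\rho$ and $\bar\rho=1/(q\rho)<\rho$ both solve $qu+1/u=\lambda$, where $\lambda=2\sqrt q\,\chi(\gamma_1)$. Define
\[
\phi_j=\frac{\rho^{j+1}}{1-\rho^2}-\frac{\bar\rho^{\,j+1}}{1-\bar\rho^{\,2}},
\qquad
Y=\frac{1}{\eta+\phi_0}\Big(\eta I+\sum_{j=0}^L\phi_jV_j^G\Big).
\]
The sequence $\phi_j$ is a multiple of a spherical function of the regular tree. Direct computation gives $0<\phi_j\le C\rho^j$ and $d\phi_1=\lambda\phi_0$. By the girth condition, $Y$ has unit diagonal and $\Tr(AY)=b\chi(\gamma_1)\phi_0/(\eta+\phi_0)$. A small fixed $\eta>0$ gives the trace bound. Each row of $Y$ has squared norm at most $C\sum_{j\le L}q^j\rho^{2j}\le C\gamma_1^{2L}$.

Now let $|T|\le W$, and let $H$ consist of $T$ and all paths of length at most $L$ between its points. Then $V_j^H$ and $V_j^G$ agree on $T\times T$ for $j\le L$. For large $L$, the graph $H$ has $h\le LW^2\le\rho^{-3L}/2$ vertices. Two vertices are joined by at most one nonbacktracking walk of length at most $4L$. So, given its endpoints, a nonbacktracking walk of length $j\in(4La,4L(a+1)]$ is determined by its positions at times $4L,8L,\dots,4La$. There are at most $h^a$ such walks in $H$. It follows that the series in \eqref{eq:bass} converges for $0\le u\le\rho$, and that
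\begin{equation}\label{eq:tail}
\sum_{j>L}\phi_j|V_j^H(x,y)|\le C\rho^L+C\sum_{a\ge1}(h\rho^{4L})^a\le C\rho^L.
\end{equation}
Thus $\Theta(u)$ is invertible on $[0,\rho]$. Since $\Theta(0)=I$, it is positive definite there (compare Watanabe and Fukumizu, 2009). For $u\in\{\rho,\bar\rho\}$,
\[
\Theta(u)/u=\lambda I-S_H-u(dI-\Delta_H),
\]
so $0\prec\Theta(\rho)/\rho\preceq\Theta(\bar\rho)/\bar\rho$. Inversion reverses the order, and hence
\[
\sum_{j\ge0}\phi_jV_j^H=\rho\,\Theta(\rho)^{-1}-\bar\rho\,\Theta(\bar\rho)^{-1}\succeq0.
\]
With \eqref{eq:tail} we obtain $(\eta+\phi_0)Y_{TT}\succeq(\eta-CW\rho^L)I$. This is positive semidefinite if the constant in $W$ is small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rect}]
The partition in Step 1 follows G\"o\"os et al.\ (2016, 2017) and Kothari et al.\ (2017). Step 2 adapts the hypercontractive estimate for random matchings of Gavinsky et al.\ (2007).

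Put $\omega=|\Gamma|$ and $\Lambda=3W\log m$. We have $|D_T|\le(2\omega)^{|T|}$, so $|D|\le m^{2W}$ for large $m$. Also $D_T=0$ if some element of $T$ is alone in its tile.

\emph{Step 1: partition.}
A \emph{cylinder} on $J\subset[m]$ is an event that prescribes $(\pi(i),s_i)$ for $i\in J$. Its probability is at most $(m-|J|)!/m!\le(e/m)^{|J|}$. Start with $\cA^\circ=\cA$. While $\PP(\cA^\circ)\ge e^{-\Lambda}$, choose a cylinder $\cZ$ with $|J|$ maximal subject to $\PP(\cZ\mid\cA^\circ)\ge m^{-3|J|/4}$, and remove the \emph{piece} $\cA'=\cA^\circ\cap\cZ$ from $\cA^\circ$. The choice $J=\emptyset$ always qualifies. The pieces have three properties.
\begin{enumerate}
\item[(i)] For $U\subset J^c$, each value of $\pi|_U$ has probability at most $(\omega m^{-3/4})^{|U|}$ given $\cA'$. This follows from maximality.
\item[(ii)] $\PP(\cA'\mid\cZ)\ge e^{-\Lambda}$, because $\PP(\cZ)\le m^{-3|J|/4}$.
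\item[(iii)] The pieces with $|J|=t$ have total probability at most $(em^{-1/4})^t$. Indeed, this bounds $\PP(\cA^\circ)$ when the first of them is chosen.
\end{enumerate}
For each piece, split $\cB$ into parts $\cB'$ according to $x_J$. Discard the parts whose conditional probability given $x_J$ is below $e^{-\Lambda}$, and discard the final $\cA^\circ$. The discarded set has probability at most $2e^{-\Lambda}$, so it contributes at least $-2m^{-W}$.

\emph{Step 2: the free coordinates.}
Fix a remaining product $\cA'\times\cB'$. On it, $\pi(J)$ and $z_{\pi(J)}$ are constant. Let $f$ be the density of $x_{J^c}$ given $\cB'$, and $a^\pi$ the density of $s_{J^c}$ given $\cA'$ and $\pi$. A subscript $U$ on these functions denotes the component in the Hoeffding decomposition.

We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10). If a function $h$ on a power of $\Gamma$ has components only of order at most $\ell$, then $\|h\|_{L^\Lambda}\le(\Lambda\omega)^{\ell/2}\|h\|_{L^2}$. By H\"older's inequality, the uniform density $h$ on a set of measure $\mu$ therefore satisfies
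\[
\sum_{|U|=\ell}\|h_U\|_{L^2}^2\le\mu^{-2/\Lambda}(\Lambda\omega)^\ell.
\]
For $f$ the right side is at most $e^2(\Lambda\omega)^\ell$. The same bound holds on average for $a^\pi$. Indeed, the measure $\mu_\pi$ of its support satisfies $\E[\mu_\pi^{-1}\mid\cA']\le1/\PP(\cA'\mid\cZ)\le e^\Lambda$, and Jensen's inequality applies.

Let $J'\subset J$ and $U\subset J^c$, with $|U|=\ell\ge1$ and $|J'|+\ell\le W$. Call $U$ \emph{covered} relative to $J'$ if each point of $\pi(U)$ shares its tile with another point of $\pi(J'\cup U)$. Reveal the images of $U$ in order. If $U$ is covered, at most $\ell/2$ of them enter a tile not met by $\pi(J')$ or by an earlier image. Each of the others has at most $Wb$ possible values. By (i),
\[
\PP(U\text{ is covered}\mid\cA')\le2^\ell(mWb)^{\ell/2}(\omega m^{-3/4})^\ell\le(2\omega m^{-1/5})^\ell.
\]
The Cauchy--Schwarz inequality over the pair $(\pi,U)$ now gives, for large $m$,
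\begin{equation}\label{eq:covered}
\E\Big[\sum_{\substack{|U|=\ell\\U\text{ covered}}}\|a^\pi_U\|_{L^2}\|f_U\|_{L^2}\ \Big|\ \cA'\Big]
\le e^2(\Lambda\omega)^\ell(2\omega m^{-1/5})^{\ell/2}\le m^{-\ell/25}.
\end{equation}
Finally, suppose that $F$ on $\Gamma^U$ has mean zero in each variable. For fixed $\pi$ and uniform $s,x$,
\begin{equation}\label{eq:conv}
\big|\E_{s,x}[a^\pi(s)f(x)F((s_ix_i)_{i\in U})]\big|\le\|F\|_{L^1}\|a^\pi_U\|_{L^2}\|f_U\|_{L^2}.
\end{equation}
To see this, note that the last factor on the left has mean zero in each $s_i$ and each $x_i$, $i\in U$. So only $a_U^\pi$ and $f_U$ contribute. Condition on the products $s_ix_i$ and apply Cauchy--Schwarz.

\emph{Step 3: summation.}
Let $t=|J|$. Expand $\E[D(z)\mid\cA'\times\cB']$ into the terms $D_{\pi(J'\cup U)}$, where $J'\subset J$, $U\subset J^c$ and $|J'|+|U|\le W$. A term vanishes unless $U$ is covered relative to $J'$. By \eqref{eq:covered} and \eqref{eq:conv}, the terms with $|U|=\ell$ contribute at most
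\begin{equation}\label{eq:crude}
(4\omega)^t(2\omega m^{-1/25})^\ell
\end{equation}
in absolute value. This bound is also valid for $\ell=0$. By (iii), all products with $t>W/2$ together contribute at least $-4(4e\omega m^{-1/4})^{W/2}$ to the expectation in the lemma.

Suppose $t\le W/2$. By \eqref{eq:crude}, the terms with $|U|>W/2$ contribute at least $-2(8\omega^2m^{-1/25})^{W/2}$. For $|U|\le W/2$ every $J'\subset J$ occurs, and
\[
\sum_{J'\subset J}D_{\pi(J'\cup U)}=\sum_{U'\subset U}(-1)^{|U\setminus U'|}\nu_{\pi(J\cup U')}.
\]
For $U=\emptyset$ this is the constant $\nu=\nu_{\pi(J)}(z_{\pi(J)})\ge0$. For other $U$, regard it as a function of $z_{\pi(U)}$. It has mean zero in each variable and vanishes unless $U$ is covered relative to $J$. By consistency, its $L^1$ norm is at most $2^{|U|}\nu$. So these terms contribute at least
\[
\nu\Big(1-\sum_{\ell\ge1}(2m^{-1/25})^\ell\Big)\ge0.
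\]
For large $m$, the three negative contributions add up to at least $-m^{-W/60}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Lift each $\Omega_j$ to a feasible block diagonal matrix $Z_j$ with $N$ blocks of order $k$. Restrict each block to the sum over $j$ of its ranges. Let $Z_0$ maximize the determinant on the convex hull of the $Z_j$, and let $\Omega_0$ be its image. After a congruence in each block we may assume $Z_0=I$. Optimality then gives $\Tr Z_j\le Nk$. So each block $Z$ of $(1-1/p)Z_j+Z_0/p$ satisfies $Z\succeq I/p$ and $\Tr Z\le Nk$.

Take a $\zeta$-net of the unit sphere with $\zeta=1/(2pNk)$ and at most $(3/\zeta)^k$ points. Suppose that $X$ is symmetric, $\|X\|=1$, and $v^TXv\ge0$ on the net. Then $X\succeq-2\zeta I$ and $\lambda_{\max}(X)=1$, so
\[
\Tr(XZ)=\Tr((X+2\zeta I)Z)-2\zeta\Tr Z\ge1/p-2\zeta Nk=0.
\]
By Farkas' lemma, $Z$ lies in the cone generated by the $vv^T$ with $v$ in the net. Replace each block by this cone to define $K'$. The number of generators is at most $N(6pNk)^k\le p^{5w}$.
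\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.}
Choose $\gamma_1\in(\gamma,\sqrt q)$ so that $\theta_1=1-2\log\gamma_1/\log q$ satisfies $\theta_1\ge0.9\,\theta$ and $(1-\theta_1)/\theta_1\le\alpha+\varepsilon$. Put $\delta=(\chi(\gamma_1)-\tau)/4$. Apply Lemma \ref{lem:graph} with the least permissible $L$ for which $W\ge400w$. Since $\rho^{-1}=q^{\theta_1/2}$,
\[
W\le Cw,\qquad b\le Cq^{8L}\le Cw^{16/\theta_1}\le Cp^{2/45},\qquad\gamma_1^L\le Cw^{\alpha+\varepsilon}.
\]

For a standard normal $\xi\in\mathbb R^B$, let $\xi^\uparrow$ be its increasing rearrangement. Let $\psi$ be the unit vector in the direction of $\E\xi^\uparrow$; its coordinates sum to zero. The empirical law of a normal sample converges in mean square in the quadratic Wasserstein distance. Hence $\zeta_B^2=\E\|B^{-1/2}\xi^\uparrow-\psi\|^2\to0$ as $B\to\infty$. Fix $B$ with $2d\zeta_B\le\delta$, and let $\Gamma$ be the group of $B\times B$ permutation matrices.

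Let $m$ be the largest multiple of $b$ with $2mB\le p$. For large $p$ we have $m\ge p/(3B)$ and $b,W\le m^{1/20}$. Replace $A$ and $Y$ by direct sums of $m/b$ copies, and take the copies as tiles.

\emph{The local system.}
We round locally defined Gaussian vectors, as Charikar et al.\ (2009) do, but use ranks in place of signs. For $|T|\le W$ there are centered, jointly normal $\xi_i\in\mathbb R^B$, $i\in T$, with $\E\xi_i\xi_j^T=Y_{ij}I$. Define $z_i\in\Gamma$ by $\xi_i=z_i\xi_i^\uparrow$. The densities $\nu_T$ of $(z_i)_{i\in T}$ form a local system of order $W$. For uniform $z\in\Gamma^m$, put
\[
v(z)=(z_1\psi,\dots,z_m\psi)\in\mathbb R^{mB},\qquad\tilde Y=\E[D(z)v(z)v(z)^T].
\]
The block $\tilde Y_{ij}$ is the mean of $(z_i\psi)(z_j\psi)^T$ under $\nu_{\{i,j\}}$. So $|\Tr\tilde Y_{ij}-Y_{ij}|\le2\zeta_B$. Each coordinate of $z_i\psi$ is a function of $\xi_i$ with mean zero and variance $1/B$. Expansion in Hermite polynomials then bounds each entry of $\tilde Y_{ij}$ by $|Y_{ij}|/B$. Consequently
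\begin{equation}\label{eq:Ytilde}
\Tr((A\otimes I_B)\tilde Y)\ge(\tau+2\delta)m,\qquad\|\tilde Y\|_F\le\|Y\|_F\le C\sqrt m\,\gamma_1^L.
\end{equation}

\emph{The models.}
Given $(\pi,s)$, let $P$ be the permutation matrix that multiplies the $i$th block of a vector by $s_i$ and moves it to position $\pi(i)$. Thus $Pv(x)=v(z)$ when $z_{\pi(i)}=s_ix_i$. Put
\[
A_{\pi,s}=P^T(A\otimes I_B)P,\qquad
\Omega_{\pi,s}=\Omega\big(A_{\pi,s}\oplus(-A_{\pi,s})\oplus0\big)\in\cF_p.
\]
Let $\beta=c_1\gamma_1^{-L}$, with $c_1\le1$ to be chosen. Suppose that every $\Omega_{\pi,s}$ is within Frobenius distance $\beta\sqrt p$ of a point of $K$. We derive a contradiction, which proves the theorem.

Apply Lemma \ref{lem:net} to these points. It moves them by at most $Cp^{-1/2}$ in Frobenius norm. For large $p$, the polyhedron $K'$ therefore contains points $\Omega'_{\pi,s}$ with $\|\Omega'_{\pi,s}-\Omega_{\pi,s}\|_F\le2\beta\sqrt p$. With $v_1=(v(x),0,0)$ and $v_2=(0,v(x),0)$, define the linear functional
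\[
\ell_x(\Omega')=\frac1m\Big(v_1^T\Omega'v_1-\frac{1}{\kappa'}v_2^T\Omega'v_2\Big).
\]
It is nonnegative on the closure of $\cC_{\kappa'}$, and hence on $K'$. Let $M(\pi,s;x)=\ell_x(\Omega'_{\pi,s})$. Then $0\le M\le\kappa+2\sqrt p\le p$.

By linear programming duality, $\ell_x$ agrees on the formulation of $K'$ with a nonnegative constant plus a nonnegative combination of its variables. So $M$ is a sum of at most $p^{5w}+1$ products of a nonnegative function of $(\pi,s)$ and a nonnegative function of $x$ (Yannakakis, 1991). Each product is bounded by $p$. Slicing its factors into level sets writes it as $p$ times an average of indicators of product sets. Lemma \ref{lem:rect} and $W\ge400w$ give
\begin{equation}\label{eq:almost}
\E[M\,D(z)]\ge-2p^{6w}m^{-20w/3}=-o(1),
\end{equation}
uniformly in $w\ge1$.

On the other hand, with $c_0=(\kappa-1)(1+1/\kappa')/2$, the definition of $\tau$ gives
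\[
\ell_x(\Omega_{\pi,s})=c_0\big\{\tau-v(z)^T(A\otimes I_B)v(z)/m\big\}.
\]
Given $(\pi,s)$, the point $z$ is uniform, so $\E[D(z)v(x)v(x)^T\mid\pi,s]=P^T\tilde YP$. From $\E D=1$ and \eqref{eq:Ytilde} we get
\[
\E[M\,D(z)]\le-2c_0\delta+4\beta\sqrt p\,\|\tilde Y\|_F/m\le-2c_0\delta+Cc_1.
\]
For small $c_1$ and large $p$, this contradicts \eqref{eq:almost}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ahmadi, A. A. and A. Majumdar (2019). DSOS and SDSOS optimization. \emph{SIAM J. Appl. Algebra Geom.} 3.
\item Boman, E., D. Chen, O. Parekh and S. Toledo (2005). On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.} 405.
\item Brown-Cohen, J. and P. Raghavendra (2019). Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.
\item Cai, T., W. Liu and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.
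\item Chandrasekaran, V. and M. I. Jordan (2013). Computational and statistical tradeoffs via convex relaxation. \emph{Proc. Natl. Acad. Sci.} 110.
\item Charikar, M., K. Makarychev and Y. Makarychev (2009). Integrality gaps for Sherali--Adams relaxations. \emph{STOC}.
\item Demko, S., W. Moss and P. Smith (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43.
\item Erd\H{o}s, P. and H. Sachs (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle} 12.
\item Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.} 46.
\item Gavinsky, D., J. Kempe, I. Kerenidis, R. Raz and R. de Wolf (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. \emph{STOC}.
\item G\"o\"os, M., S. Lovett, R. Meka, T. Watson and D. Zuckerman (2016). Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45.
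\item G\"o\"os, M., T. Pitassi and T. Watson (2017). Query-to-communication lifting for BPP. \emph{FOCS}.
\item Kothari, P., R. Meka and P. Raghavendra (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. \emph{STOC}.
\item Malioutov, D., J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.} 7.
\item Marcus, A., D. Spielman and N. Srivastava (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.} 182.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item O'Donnell, R. and T. Schramm (2018). Sherali--Adams strikes back. arXiv:1812.09967.
\item Oh, S.-Y., B. Rajaratnam and J.-H. Won (2015). Towards a sparse, scalable, and stably positive definite (inverse) covariance estimator. arXiv:1502.00471.
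\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique.
\item Song, D. and P. A. Parrilo (2021). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
\item Watanabe, Y. and K. Fukumizu (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{NIPS}.
\item Won, J.-H., J. Lim, S.-J. Kim and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. \emph{J. R. Stat. Soc. B} 75.
\item Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43.
\end{list}

\end{document}
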